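# Tight Word-RAM Bounds for Joint Multi-User DNN Partitioning and Computational Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server that assists many devices with deep neural network (DNN) inference must decide where to cut each network and how to share its processors. Tang et al. minimize the largest latency exactly in $O(nk\beta)$ time, for $n$ devices, at most $k$ layers each, and $\beta$ resource units. We determine the randomized complexity of their problem on a word RAM, for rational inputs of logarithmic bit length and a non-decreasing speedup function accessed by unit-time probes. Our algorithm always returns an optimal solution. It takes expected time $O(n+k\min\{n,\beta\}+n\log(1+\beta/n^2))$ and makes $O(\min\{n,\sqrt\beta\}\log(2+\beta/n^2))$ expected probes. For $n\ge2$ and $\beta\ge27$, both bounds are optimal, even among bounded-error algorithms. The last term of the time bound disappears when the speedup is concave and $\beta$ is polynomial in $n$. We also maintain an implicit optimal solution under arrivals and departures in $\tilde O(k+\min\{n,\sqrt\beta\})$ worst-case time per update. For polynomially related $n$ and $\beta$, the second term cannot be improved polynomially under the 3SUM conjecture.

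## I. Introduction

Many mobile applications rely on DNNs that run too slowly on a user equipment (UE). DNN partitioning [2] executes the first layers on the UE and the rest on a server. When several UEs share that server, the best partition points depend on how its resources are divided.

Tang et al. [1] formulated this joint problem with a min-max latency objective, discrete resources, and a measured function $\gamma$ that describes multi-core speedup. Their Iterative Alternating Optimization (IAO) algorithm solves it in $O(nk\beta)$ time. They left scheduling under rapid system changes, with worst-case guarantees, as future work. Later studies treat related models, such as selfish devices [3] and joint bandwidth allocation [4].

Two lines of algorithmic work bear directly on the exact problem.

1) *General methods.* Discrete min-max allocation reduces to selection from sorted lists [5]. Frederickson and Johnson [6] solve that problem with $O(n\log(2+\beta/n))$ list accesses, which is optimal for comparison-based algorithms; see also [7]. In our setting an access costs $O(\log 2k)$ after a lower envelope has been built. With $\nu=\min\{n,\beta\}$, the total time is
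$$O\big(n+k\nu+\nu\log(2k)\log(2+\beta/n)\big).\tag{1}$$
This routine combination is the strongest earlier bound that we know, and we take it as our baseline.

2) *Methods for special inputs.* Selection is faster in a matrix whose rows and columns are both sorted [8]. Apportionment with nearly arithmetic divisors takes linear time [9], [10]. Neither result applies here, because $\gamma$ is an arbitrary non-decreasing function and the latency curves of different UEs can cross.

*Our starting point is that, for each fixed deadline, a single sort orders the UEs by their resource demands without any knowledge of $\gamma$.* This leads to the following contributions, in the word-RAM model of Section II.

**Optimal algorithm.** We solve the problem exactly in expected time $O(n+k\nu+n\log(1+\beta/n^2))$. This is $O(nk)$ whenever $\beta=O(n^2)$. For concave $\gamma$, a variant takes $O(nk)$ expected time whenever $\beta$ is polynomial in $n$.

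**Matching lower bounds.** For $n\ge2$ and $\beta\ge27$, neither the running time nor the number of evaluations of $\gamma$ can be improved by more than a constant factor. These lower bounds need no complexity conjecture.

**Arrivals and departures.** For fixed $\beta$ and $\gamma$, we maintain the optimum, with query access to each UE's decision, in $\tilde O(k+\min\{n,\sqrt\beta\})$ time per update. For polynomially related $n$ and $\beta$, we match the second term under the 3SUM conjecture.

We borrow stepsize scaling from [1], [6], [7], the sampling rule of Floyd and Rivest [11], doubling search [12], and the amortization of two-sided searches from [13]. Our conditional lower bound follows the approach of [14] and uses the standard grouping of a 3SUM instance [15].

Section II states the model. Section III gives the algorithm and its analysis, with the longer proofs in the appendices. Section IV compares the guarantees, and Section V concludes.

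## II. System Model and Problem Formulation

We use the system model of [1]. Table I collects the notation. Logarithms have base 2, and $\tilde O$ hides factors polylogarithmic in $nk\beta$.

**Table I. Main notations**

| Symbol | Meaning |
|---|---|
| $n,\ \beta$ | numbers of UEs and of resource units |
| $k_i\le k$ | number of logical layers of UE $i$ |
| $s_i,\ f_i$ | partition point and allocation of UE $i$ |
| $\gamma(f)$ | speedup obtained from $f$ units |
| $\nu,\ m$ | $\min\{n,\beta\}$ and $\min\{n,\sqrt\beta\}$, so $\sqrt\nu\le m\le\nu$ |
| $\Phi$ | $n+k\nu+n\log(1+\beta/n^2)$ |
| $\Psi$ | $m\log(2+\beta/n^2)$ |

### A. DNN Partitioning and Execution Latency

A partition point $s\in\{0,\dots,k_i\}$ leaves work $X_{i,s}$ on UE $i$, offloads the remaining work $Y_{i,s}$, and produces output of size $M_{i,s}$. The UE has speed $C_i^D$ and bandwidths $B_i^{ul},B_i^{dl}$. With $f$ units the server has speed $\gamma(f)C_{min}$, where $\gamma$ is positive and non-decreasing on $\{1,\dots,\beta\}$.

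Local execution has latency $T_i(k_i,f)=\lambda_i\triangleq X_{i,k_i}/C_i^D$. For $s<k_i$ and $f\ge1$,
$$T_i(s,f)=a_{i,s}+\frac{b_{i,s}}{\gamma(f)},\qquad a_{i,s}=\frac{X_{i,s}}{C_i^D}+\frac{M_{i,s}}{B_i^{ul}}+\frac{M_{i,k_i}}{B_i^{dl}},\qquad b_{i,s}=\frac{Y_{i,s}}{C_{min}}.$$
The slopes $b_{i,s}$ are non-increasing in $s$. A point $s<k_i$ that offloads no work is no better than local execution. We skip such points, so $b_{i,s}>0$.

### B. Problem Formulation

With $S=(s_i)$ and $F=(f_i)$, the problem is
$$\mathbf P:\quad \min_{S,F}\ \max_i T_i(s_i,f_i)\quad\text{s.t.}\quad \sum_i f_i=\beta,\quad f_i\in\mathbb Z_{\ge0},\quad s_i=k_i\text{ if }f_i=0.$$
We denote its optimal value by $U^*$.

Let $w=\log(2nk\beta)$. Every input number, including each value of $\gamma$, is a ratio of $O(w)$-bit integers. Each input or output number occupies its own memory words. Arithmetic on $O(w)$-bit integers, and drawing a uniform integer from a range of that length, take unit time. Hidden constants may depend on the constant in $O(w)$, but exponents may not.

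A *probe* returns one value $\gamma(f)$ in unit time, and the algorithm has no other access to $\gamma$. We count probes separately because in practice each may require a measurement of the server.

We use the following published result.

**Fact 1** ([6]; see also [7, Sec. 4]). *Given $h$ sorted lists with at least $q$ items in total, one can deterministically find how many of the first $q$ items lie in each list, using $O(h\log(2+q/h))$ operations and list accesses.*

Lists of length one give ordinary linear-time selection.

## III. Solving P: Sample-and-Prune Allocation

We first establish four structural properties. We then present the Sample-and-Prune Allocation (SPA) algorithm and analyze its optimality and complexity. Finally we treat concave speedup and changing sets of UEs.

### A. Structural Properties of P

Put $x_1=\infty$ and $x_c=1/\gamma(\min\{c-1,\beta\})$ for $c\ge2$. For $c\ge1$, the *request* $(i,c)$ of UE $i$ for its $c$-th unit has value
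$$v_i(c)=\min\Big\{\lambda_i,\ \min_{s<k_i}(a_{i,s}+b_{i,s}x_c)\Big\}.$$
Thus $v_i(f+1)$ is the least latency of UE $i$ with $f\le\beta$ units. A value can be computed in $O(k)$ time with at most one probe.

Order the requests by decreasing value, breaking ties by increasing $(i,c)$ in lexicographic order. Write $p\preceq p'$ if $p$ comes no later than $p'$. Each *row* $(i,1),(i,2),\dots$ is sorted in this order. Call the first $\beta$ requests *winners*, and let $f_i^*$ be the number of winners in row $i$. The first property is the classical reduction to selection.

**Property 1.** *The allocation $F^*=(f_i^*)$, with a best partition point for each UE, is optimal. The $(\beta+1)$-th request has value $U^*$.*

*Proof.* The objective value of $F^*$ is $\max_i v_i(f_i^*+1)$, which is the value of the first non-winner. Any other allocation has $f_i<f_i^*$ for some $i$. Then $(i,f_i+1)$ is a winner, so the latency of UE $i$ is at least that value. ∎

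Only the $\nu$ rows whose first requests come earliest can contain winners. Since $v_i(1)=\lambda_i$, we find these rows in $O(n)$ time. In the description and analysis of SPA, $i$ ranges over these rows.

For an integer stepsize $\tau\ge1$, integer windows $[l_i,r_i]$ are *valid* if $0\le l_i\le\lfloor f_i^*/\tau\rfloor\le r_i$ for all $i$. Their *candidates* are the requests $(i,j\tau)$ with $l_i<j\le r_i$. Put
$$W=\sum_i(r_i-l_i),\qquad R=\lfloor\beta/\tau\rfloor-\sum_i l_i.$$
Let $t_i(q)$ count the candidates of row $i$ among the first $q$ candidates, with $q$ clipped to $[0,W]$.

**Property 2.** *If the windows are valid, then so are $[\,l_i+t_i(R-\nu),\ l_i+t_i(R)\,]$, and these have at most $\nu$ candidates. If $\tau=1$, then $f_i^*=l_i+t_i(R)$.*

*Proof.* The winning candidates are the first $q^*=\sum_i(\lfloor f_i^*/\tau\rfloor-l_i)$ candidates. Hence $\lfloor f_i^*/\tau\rfloor=l_i+t_i(q^*)$. Since $\sum_i f_i^*=\beta$, we have $R-\nu\le q^*\le R$, and $q^*=R$ if $\tau=1$. Each $t_i$ is non-decreasing, and $\sum_i(t_i(R)-t_i(R-\nu))\le\nu$. ∎

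The next property uses the fact that all UEs share $\gamma$.

**Property 3.** *Let $p$ be a request of value $L$ in row $i_0$, and let $i\ne i_0$. Let $\rhd$ mean $\ge$ if $i<i_0$ and $>$ if $i>i_0$. Put*
$$z_i=\max\Big\{0,\ \max_{s<k_i}\frac{L-a_{i,s}}{b_{i,s}}\Big\}.$$
*Then $(i,c)\preceq p$ if and only if $\lambda_i\rhd L$ and $x_c\rhd z_i$.*

*Proof.* The relation $(i,c)\preceq p$ means $v_i(c)\rhd L$. This holds exactly when every term in the minimum defining $v_i(c)$ satisfies the same inequality. Solve for $x_c$, using $b_{i,s}>0$ and $x_c>0$. ∎

The last property shows that sorted demands with a small sum are cheap to locate.

**Property 4.** *If integers $0=d_0\le d_1\le\dots\le d_h$ have sum at most $B$, then*
$$\sum_{j=1}^h\ln(1+d_j-d_{j-1})\le2\sqrt{2eB}.$$

*Proof.* List the nonzero gaps from last to first as $\Delta_1,\dots,\Delta_q$. We may assume $q\ge1$. The gap $\Delta_u$ contributes to at least $u$ of the $d_j$, so $\sum_u u\Delta_u\le B$. The AM–GM inequality gives $q!\prod_u\Delta_u\le(B/q)^q$. Using $q!\ge(q/e)^q$ and $\ln y\le y$, we obtain
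$$\sum_u\ln(1+\Delta_u)\le\sum_u\ln(2\Delta_u)\le2q\ln\frac{\sqrt{2eB}}{q}\le2\sqrt{2eB}.\qquad∎$$

### B. The Sample-and-Prune Allocation Algorithm

A scaling method that evaluates all its candidates must start near stepsize $\beta/n$ to keep their number linear. SPA starts near $\beta/n^2$. It may then have $\Theta(n^2)$ candidates, and it selects among them without listing them.

> **Algorithm 1: Sample-and-Prune Allocation (SPA)**
>
> 1. Keep the $\nu$ rows described above. Give every other UE $f_i=0$ and $s_i=k_i$.
> 2. Compute caps $u_i\ge f_i^*$ by Proposition 1.
> 3. Let $\tau_0$ be the least of $1,2,4,\dots$ that is at least $\beta/n^2$. Set $\tau\leftarrow\tau_0$, $l_i\leftarrow0$ and $r_i\leftarrow\lfloor u_i/\tau\rfloor$.
> 4. Compute all $t_i(R-\nu)$ and $t_i(R)$. Use Proposition 3 in the first iteration and Proposition 4 afterwards.
> 5. If $\tau=1$, return $f_i=l_i+t_i(R)$ and a best partition point for each $f_i$.
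> 6. Set $(l_i,r_i)\leftarrow\big(2(l_i+t_i(R-\nu)),\ 2(l_i+t_i(R))+1\big)$ simultaneously for all $i$. Halve $\tau$ and go to step 4.

The subroutines have the following guarantees. Proposition 2 is the main tool behind Proposition 3.

**Proposition 1.** *In $O(k\nu)$ time and $O(m)$ probes, one can compute positive integers $u_i\ge f_i^*$ with $\sum_i u_i\le8\beta$, together with the values $v_i(u_i)$.*

*Proof.* See Appendix A. ∎

The initial windows therefore satisfy
$$W\le8\beta/\tau_0\le8m^2\le8\nu^2.\tag{2}$$

**Proposition 2.** *Given an initial candidate $p$, one can count the initial candidates $p'\preceq p$ in every row, using $O(\Phi)$ time and $O(m)$ probes in total.*

*Proof.* See Appendix B. ∎

**Proposition 3.** *For the initial windows and any $q$, all $t_i(q)$ can be computed without error in $O(\Phi)$ expected time and $O(m)$ expected probes.*

*Proof.* See Appendix C. ∎

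**Proposition 4.** *If the loop starts at a power of two $\tau_0>1$, all iterations after the first can be performed deterministically with $O(k\nu+\nu\log\tau_0)$ time and $O(\nu\log\tau_0)$ probes in total.*

*Proof.* See Appendix D. ∎

### C. Optimality Analysis

**Theorem 1.** *Whatever its random choices, the solution returned by Algorithm 1 is optimal for $\mathbf P$.*

*Proof.* The initial windows are valid by Proposition 1. Step 6 preserves validity by Property 2, since $\lfloor2y\rfloor\in\{2\lfloor y\rfloor,2\lfloor y\rfloor+1\}$. Property 2 then shows that step 5 returns $F^*$, which is optimal by Property 1. ∎

### D. Complexity Analysis

**Theorem 2.** *In the model of Section II, Algorithm 1 takes expected time*
$$O(\Phi)=O\big(n+k\min\{n,\beta\}+n\log(1+\beta/n^2)\big)$$
*and makes $O(\Psi)=O\big(\min\{n,\sqrt\beta\}\log(2+\beta/n^2)\big)$ probes in expectation.*

*Proof.* By Propositions 1 and 3, steps 1–3 and the first iteration take $O(\Phi)$ expected time and $O(m)$ expected probes. Further iterations occur only if $\beta>n^2$. In that case $\nu=m=n$ and $\tau_0<2\beta/n^2$, so Proposition 4 gives the required bounds.

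Choosing the partition points takes $O(k\nu)$ time. For this step, probe each $f\le m$ once, and make one more probe for each UE with $f_i^*>m$. There are at most $\min\{n,\beta/m\}=m$ such UEs. ∎

*Remark.* If we start instead at the least power of two $\tau_0\ge\beta/\nu$, there are at most $8\nu$ initial candidates, and we can evaluate them all. This variant is deterministic and works on arbitrary real inputs. It uses $O(n+k\nu+n\log(1+\beta/n))$ arithmetic operations and comparisons, so it already removes the factor $\log 2k$ from (1).

Both bounds of Theorem 2 are tight.

**Theorem 3.** *Let $n\ge2$, $k\ge1$ and $\beta\ge27$. In the model of Section II, suppose that an algorithm outputs an optimal $(S,F)$ with probability at least $2/3$ on every instance. Then its worst-case expected time is $\Omega(\Phi)$, and its worst-case expected number of probes is $\Omega(\Psi)$. This holds even if $\gamma$ is strictly increasing. The time bound $\Omega(n+k\nu)$ holds even if $\gamma(f)=f$.*

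*Proof.* See Appendix E. ∎

### E. Accelerating Algorithm 1 for Concave Speedup

Call $\gamma$ *concave* if $\gamma(f+1)-\gamma(f)$ is non-increasing. Linear speedup and Amdahl's law are examples.

**Theorem 4.** *Fix $\alpha>0$. In the model of Section II, if $\gamma$ is concave and $\beta\le n^\alpha$, then $\mathbf P$ can be solved without error in $O(n+k\nu)$ expected time.*

*Proof.* See Appendix F. ∎

This bound is optimal by the last assertion of Theorem 3.

### F. Performance Analysis with Arrivals and Departures

Now fix $\beta$ and $\gamma$, and let $n$ bound the number of UEs present at any time. An *update* inserts or deletes one UE. A change in one UE's bandwidth or model takes two updates. A single update can change many allocations, so we store the solution implicitly.

**Theorem 5.** *A deterministic data structure of size $O(n(k+m))$ performs each update and reports $U^*$ in worst-case time*
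$$O\big(k+m\log(2\beta)\log(2nk)\big).$$
*For any present UE $i$, it returns $f_i^*$ and a best partition point in $O(\log(2\beta)\log(2k))$ time.*

*Proof.* See Appendix G. ∎

The integer *3SUM problem* asks whether sets $\mathcal A,\mathcal B,\mathcal C\subseteq\{1,\dots,N^3\}$ of size at most $N$ satisfy $(\mathcal A+\mathcal B)\cap\mathcal C\ne\emptyset$. The *3SUM conjecture* states that no word-RAM algorithm solves it in $O(N^{2-\epsilon})$ expected time, for any $\epsilon>0$.

**Theorem 6.** *Assume the 3SUM conjecture. Fix $\alpha,\kappa,\epsilon>0$ and let $\beta=\lceil n^\alpha\rceil$. In the model of Section II, no data structure that spends $O(n^\kappa)$ time preprocessing $\gamma$ maintains $U^*$ in $O(m^{1-\epsilon})$ expected amortized time per update, even for $k=1$.*

*Proof.* See Appendix H. ∎

## IV. Performance Comparison

Our comparison is analytical, and we report no experiments. Table II lists the guarantees of IAO, of the baseline (1), and of this paper. The earlier methods are allowed to cache probes, and they handle an update by solving again.

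**Table II. Guarantees. Our bounds in the first four rows are expected costs.**

| Measure and regime | IAO [1] | Baseline [6], [7] | This paper |
|---|---|---|---|
| Time, general | $O(nk\beta)$ | bound (1) | $\Theta(\Phi)$ |
| Time, $k=O(1)$, $\beta=n^2$ | $O(n^3)$ | $O(n\log n)$ | $\Theta(n)$ |
| Time, $k=O(1)$, $\beta=n^3$, concave $\gamma$ | $O(n^4)$ | $O(n\log n)$ | $\Theta(n)$ |
| Probes, $\beta=n$ | $O(n)$ | $O(n)$ | $\Theta(\sqrt n)$ |
| Update, $k=O(1)$, $\beta=n$ | $O(n^2)$ | $O(n)$ | $O(\sqrt n\log^2n)$ |

The gain in static time over the baseline is at most polylogarithmic, and it vanishes when reading the layers dominates. Theorem 3 shows that no larger gain is possible. The gains in probes and update time can be polynomial.

Concavity provably helps. For $k=O(1)$ and $\beta=n^3$, general speedup functions require $\Theta(n\log n)$ expected time, while concave ones require $\Theta(n)$.

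## V. Conclusion

We have determined, up to constant factors, the randomized word-RAM time and probe complexity of the problem of [1] for inputs of logarithmic bit length. We have also given an optimal algorithm for concave speedup with polynomial budgets, and a dynamic algorithm with a conditional lower bound. We leave open whether the time bound of Theorem 2 can be attained deterministically for all parameters.

## Appendix A: Proof of Proposition 1

Let $\sigma=\lceil\beta/\nu\rceil$ and $c_j=\sigma2^{\lceil\log j\rceil}$, so that $\sigma j\le c_j\le2\sigma j$. For each row, consider the implicit sorted list $(i,c_1),\dots,(i,c_{\nu+1})$, with repeated requests ordered by position. Use Fact 1 to select the first $\nu$ items. Let $j_i$ of them lie in list $i$, and set $u_i=c_{j_i+1}$.

Let $p$ be the last selected item. Row $i$ has at least $\sigma j_i$ requests that come no later than $p$. There are thus at least $\sigma\nu\ge\beta$ such requests, so every winner comes no later than $p$. Since $p\preceq(i,u_i)$, we get $f_i^*\le u_i$. Moreover,
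$$\sum_i u_i\le2\sigma\sum_i(j_i+1)=4\sigma\nu\le8\beta.$$

We evaluate $O(\nu)$ requests at cost $O(k)$ each. The $c_j$ take $O(\log2\nu)=O(m)$ distinct values, and we probe once for each. ∎

## Appendix B: Proof of Proposition 2

Write $\tau=\tau_0$, and let $d_i$ be the required count in row $i$. Use the notation of Property 3. Three kinds of rows are immediate:

- If $p=(i_0,j\tau)$, then $d_{i_0}=j$.
- If $(i,u_i)\preceq p$, then $d_i=\lfloor u_i/\tau\rfloor$.
- If $i\ne i_0$ and $\lambda_i\rhd L$ fails, then $d_i=0$.

In each remaining row, every request $(i,c)\preceq p$ has $c<u_i$. Property 3 therefore gives
$$d_i=\big|\{j\ge1:x_{j\tau}\rhd z_i\}\big|\le u_i/\tau.\tag{3}$$
Compute the thresholds $z_i$ in $O(k\nu)$ time. Treat the groups $i<i_0$ and $i>i_0$ separately, so that $\rhd$ is fixed within a group.

*Sorting.* Each $z_i$ is a ratio of integers below $2^{w'}$, for an integer $w'=O(w)$. Distinct thresholds differ by more than $2^{-2w'}$, so the integers $\lfloor2^{2w'}z_i\rfloor$ have the same order as the thresholds. Radix sort in base $2\nu$ takes $O(\nu w/\log2\nu)$ time. We have
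$$\frac{w}{\log2\nu}\le3+\log\frac n\nu+\log k+\log\Big(1+\frac\beta{\nu^2}\Big).$$
Also $\nu\log(n/\nu)=O(n)$, and either $\nu=n$ or $\beta/\nu^2\le1$. Hence sorting takes $O(\Phi)$ time.

*Searching.* Process a group in decreasing order of $z_i$. By (3), the counts are non-decreasing in this order. Keep the previous count $d$, initially $0$, and the value $x_{(d+1)\tau}$.

If $x_{(d+1)\tau}\rhd z_i$ fails, then $d_i=d$ and no probe is needed. Otherwise, doubling the offset from $d$ and then bisecting finds $d_i$ and $x_{(d_i+1)\tau}$ with $O(\log(1+d_i-d))$ time and probes.

By (2), the counts sum to at most $8m^2$. Property 4 shows that all searches together use $O(m)$ probes and $O(\nu+m)$ time. ∎

## Appendix C: Proof of Proposition 3

We classify each candidate as accepted, meaning that it is among the first $q$, or rejected. The undecided candidates always form an interval of the candidate order, and we store them as one interval per row. Let $W'$ be their number. Let $q'$ be the clipped value of $q$ minus the number already accepted. Put $g=\max\{169,\lceil\nu^{1/4}\rceil\}$.

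While $W'>g^2$, perform the following round.

1. Draw $g^2$ undecided candidates independently and uniformly. Evaluate and sort them.
2. With $\mu=g^2q'/W'$, take as pivots the samples in positions $\lfloor\mu-2g\rfloor$ and $\lceil\mu+2g\rceil$, when these positions exist.
3. Find each pivot's rank among the undecided candidates by Proposition 2.
4. If a pivot has rank at most $q'$, accept it and all earlier candidates. Otherwise reject it and all later candidates.

When $W'\le g^2$, evaluate and sort the remaining candidates. Every decision uses an exact rank, so the result is always correct.

A sample is located by binary search in the prefix sums of the interval lengths. Since $g^2=O(\sqrt\nu)=O(m)$, each round and the final step cost $O(\Phi)$ time and $O(m)$ probes.

It remains to bound the number of rounds. For an integer $t\in[0,W']$, let $Z(t)$ count the samples of rank at most $t$. It is binomial with mean $g^2t/W'$ and variance at most $g^2/4$. By Chebyshev's inequality, it deviates from its mean by $2g$ or more with probability at most $1/16$.

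Let $\Delta=\lceil6W'/g\rceil$. With probability at least $13/16$, the deviation is below $2g$ at each of $q'-\Delta$, $q'$ and $q'+\Delta$ that lies in $[0,W']$. Call such a round *successful*. In a successful round with $q'-\Delta\ge0$,
$$Z(q'-\Delta)<\mu-4g<\lfloor\mu-2g\rfloor<Z(q').$$
So the first pivot exists and has rank in $(q'-\Delta,q']$. Similarly, if $q'+\Delta\le W'$, then
$$Z(q')<\lceil\mu+2g\rceil<\mu+4g<Z(q'+\Delta),$$
so the second pivot exists and has rank in $(q',q'+\Delta]$.

If either condition fails, that side of $q'$ already has fewer than $\Delta$ candidates. A successful round thus leaves at most
$$2\Delta\le12W'/g+2\le13W'/g\le W'/\sqrt g$$
undecided candidates. Since $\sqrt g\ge\max\{13,\nu^{1/8}\}$, inequality (2) shows that 17 successful rounds suffice. Each round succeeds with conditional probability at least $13/16$, so the expected number of rounds is $O(1)$. ∎

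## Appendix D: Proof of Proposition 4

By Property 2, there are at most $3\nu$ candidates after step 6. Once their values are known, step 4 takes $O(\nu)$ time by linear-time selection. We must show how to evaluate them cheaply.

The lower envelope $x\mapsto\min\{\lambda_i,\min_{s<k_i}(a_{i,s}+b_{i,s}x)\}$ has at most $k+1$ linear pieces. The slopes are already sorted, so the usual stack scan builds it in $O(k)$ time. Take the pieces half-open, and number them from $x=\infty$ downwards. Let $\pi_i(c)$ be the index of the piece containing $x_c$, with $\pi_i(0)=\pi_i(1)$. Then $\pi_i$ is non-decreasing, and $\pi_i(c)$ and $x_c$ give $v_i(c)$ in constant time.

We store $\pi_i(j\tau)$ for $l_i\le j\le r_i+1$. For the first pruned windows, before $\tau$ is halved, there are at most $3\nu$ such positions. Binary searches find their indices in $O(\nu\log2k)$ time.

When $\tau$ is halved, each new position is the midpoint of a block $[j\tau,(j+1)\tau]$ whose end indices are stored. Define the *weight* of a block as the difference of its end indices. Suppose that its halves have weights $y_1$ and $y_2$, named so that $y_1\le y_2$. Probe the midpoint once, and run doubling searches through the pieces from both end indices in alternation. This finds the midpoint's index in time
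$$O(1+\log(1+y_1))=O(1+\sqrt{y_1}).$$

Consider the sum of the square roots of the weights of all unsplit blocks, including blocks that have been pruned away. A split increases this sum by
$$\sqrt{y_1}+\sqrt{y_2}-\sqrt{y_1+y_2}\ge\tfrac12\sqrt{y_1}.$$
In each row the weights of these blocks are non-negative integers with total at most $k$. The sum therefore never exceeds $k\nu$, and the terms $\sqrt{y_1}$ total at most $2k\nu$.

All other work takes $O(\nu)$ time and probes in each of the $\log\tau_0$ iterations. ∎

## Appendix E: Proof of Theorem 3

We construct two finite families of instances. Within each family, no two instances share an optimal solution.

Suppose that an algorithm makes at most $Q_0$ accesses of a given kind in expectation on every instance. Stop it if it would exceed $Q=\lfloor3Q_0\rfloor$ accesses. By Markov's inequality it still succeeds with probability at least $1/3$. Fixing its random choices gives a deterministic algorithm that solves at least a third of the family. Its number of distinct answer sequences is therefore at least a third of the family's size.

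*Probes.* Put
$$q=\min\{\lfloor n/2\rfloor,\lfloor\sqrt{\beta/27}\rfloor\}\ge1,\qquad D=\lfloor\beta/(3q^2)\rfloor\ge9.$$
For each $o\in\{1,\dots,D\}^q$, define
$$\theta_{2j-1}=(2j-2)D+o_j,\qquad\theta_{2j}=2jD+1-o_j\qquad(1\le j\le q).$$
These numbers sum to $2q^2D+q\le\beta$. Add the difference to $\theta_{2q}$, so that they sum to $\beta$. The $\theta_i$ lie in disjoint, increasing intervals that do not depend on $o$. Define the strictly increasing function
$$\gamma(f)=1+|\{i:\theta_i\le f\}|+\frac f{2\beta}.$$

Give every UE one layer, set all data sizes to zero, and let $C_i^D=C_{min}=1$. UE $i\le2q$ has work $i+1$, and every other UE has work $1$. UE $i\le2q$ can reach latency at most $1$ exactly when $f_i\ge\theta_i$. The other UEs reach it locally. Hence the unique optimal allocation is $(\theta_1,\dots,\theta_{2q},0,\dots,0)$.

For fixed $f$, the value $\gamma(f)$ has at most two possibilities over the family. Thus $2^Q\ge D^q/3\ge D^{q/2}$. Since $q=\Omega(m)$ and $D\ge\max\{9,\lfloor\beta/n^2\rfloor\}$, we get $Q=\Omega(\Psi)$.

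*Layer data.* Let $\gamma(f)=f$ and $C_{min}=3k$, with unit device speeds and bandwidths. For $i\le\nu$, set $k_i=k$, $X_{i,s}=s$ for $s<k$, $X_{i,k}=3k$, $Y_{i,s}=3k-X_{i,s}$ and $M_{i,k}=0$. Choose a hidden point $\hat s_i\in\{0,\dots,k-1\}$. Set $M_{i,\hat s_i}=0$, and set $M_{i,s}=3k$ for the other $s<k$. All remaining UEs have $\lambda_i=1$.

With one unit, the point $\hat s_i$ gives latency at most $k$. Every other point gives latency at least $3k$ under any allocation. Since $\nu\le\beta$, every optimal solution has $s_i=\hat s_i$ for all $i\le\nu$.

This family has $k^\nu$ members. Count only reads of the variable entries $M_{i,s}$, and assume that none is repeated. Each read has two possible answers, and at most $\nu$ reads return zero. With $Q'=\max\{Q,\nu\}$,
$$\frac{k^\nu}3\le\sum_{j\le\nu}\binom{Q'}j\le\Big(\frac{eQ'}\nu\Big)^\nu.$$
Hence $Q'\ge k\nu/(3e)$. Writing the output takes $\Omega(n)$ time, so the time is $\Omega(n+k\nu)$.

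Finally, $n\log(1+\beta/n^2)$ is at most $n$ if $\beta\le n^2$, and at most $\Psi$ otherwise. The two families together give the time bound $\Omega(\Phi)$. ∎

## Appendix F: Proof of Theorem 4

Theorem 2 covers $\beta\le n^2$. So assume $n^2<\beta\le n^\alpha$, which gives $\nu=n\ge2$. Run Algorithm 1 with $\tau_0=1$. There are at most $8n^\alpha$ candidates, so the procedure of Appendix C takes $O(1)$ expected rounds. The radix sort in Appendix B takes $O(nw/\log2n)=O(nk)$ time. It remains to compute the counts (3) in $O(nk)$ time.

Put $\delta_f=\gamma(f+1)-\gamma(f)$ for $1\le f<\beta$, and let $\eta=1/\lceil\sqrt n\rceil\le1/2$. Define breakpoints starting from $1$. After a breakpoint $\xi<\beta$, the next one is the least $f>\xi$ with $\delta_f<(1-\eta)\delta_\xi$, or $\beta$ if there is none.

Positive increments lie between $2^{-O(w)}$ and $2^{O(w)}$, so there are $O(w/\eta)$ breakpoints. By concavity, binary searches find them all in $O(\sqrt n\,w\log\beta)=O(nk)$ time.

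For a row covered by (3), the count is finite, so $z_i>0$. With $y=1/z_i$, the count $d_i$ is the least $f\in\{1,\dots,\beta\}$ at which $y\rhd\gamma(f)$ fails. Merge each sorted group of thresholds with the values of $\gamma$ at the breakpoints. For each row, this either shows that $d_i=1$ or gives consecutive breakpoints $\xi<d_i\le\xi'$.

In the latter case $\gamma(\xi)\le y\le\gamma(\xi')$ and $\gamma(\xi)<\gamma(\xi')$, so $\delta_\xi>0$. On $[\xi,\xi']$, the linear interpolation of $\gamma$ has slopes in $[(1-\eta)\delta_\xi,\delta_\xi]$. It therefore equals $y$ at a unique point $\phi$ of that interval, and $\phi\le d_i\le\phi+1$.

Starting from $f=\xi$, iterate
$$f\leftarrow f+\big\lfloor(y-\gamma(f))/\delta_\xi\big\rfloor.$$
If $E=\phi-f\ge0$, the quotient lies in $[(1-\eta)E,E]$. The new error thus lies in $[0,\eta E+1]$. After $\lceil2\alpha\rceil$ steps it is at most $\eta^{2\alpha}\beta+2\le3$. A scan of at most five positions then finds $d_i$. After the merge, each row costs $O(1)$ time. ∎

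## Appendix G: Proof of Theorem 5

Store each UE's lower envelope, built in $O(k)$ time on insertion. Any request can then be evaluated in $O(\log2k)$ time. Call the first $\beta+1$ requests *leading*, and maintain the last of them, $p^*$, whenever a UE is present.

By Property 1, $p^*$ has value $U^*$, and $f_i^*$ counts the requests of row $i$ that come strictly before $p^*$. A binary search in row $i$ finds $f_i^*$, and the envelope gives a best partition point. This proves the query bound.

Let $\rho=\lceil\sqrt{\beta+1}\rceil$. If $n\le\rho$, then $n=O(m)$, and we find $p^*$ after each update by applying Fact 1 to the rows.

Otherwise $\rho=O(m)$, and we split the requests as in the Durfee-square decomposition of an integer partition. For each $c\le\rho$, store the *column* of all requests $(i,c)$ in a balanced search tree with subtree sizes. An update changes these trees in $O(\rho\log(2nk))$ time.

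The UEs for which $(i,\rho)$ is leading form a prefix of column $\rho$. Each of them has at least $\rho$ leading requests, so this prefix has length at most $(\beta+1)/\rho\le\rho$. Every leading request therefore lies in one of the following lists:

- the $\rho$ stored columns;
- the row tails $(i,\rho+1),\dots,(i,\beta+1)$ of the first $\rho$ UEs in column $\rho$, or of all UEs if there are fewer.

These are at most $2\rho$ disjoint sorted lists, and each access costs $O(\log(2nk))$. Fact 1 finds $p^*$ with $O(\rho\log2\beta)$ accesses. The envelopes and trees occupy $O(n(k+m))$ space. ∎

## Appendix H: Proof of Theorem 6

Suppose that such a structure exists. We may assume $\kappa\ge1$ and $\epsilon<1$. Given a sufficiently large 3SUM instance, set
$$n=\lceil N^{1/(2\kappa)}\rceil,\qquad g=\lfloor m\rfloor-1,\qquad V=N^3,\qquad H=3V\beta.$$
Then $g=N^{\Omega(1)}$, $g+1\le n$ and $g^2+2g\le\beta$. Sort $\mathcal A$ and $\mathcal B$, and cut each into $O(N/g)$ consecutive groups of size at most $g$.

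*Selecting a sum with the structure.* For a group $\mathcal B'=\{y_1>\dots>y_h\}$, define an increasing function $\gamma$ by
$$\frac1{\gamma(f)}=\begin{cases}H+y_f,&f\le h,\\ \beta+1-f,&h<f\le\beta.\end{cases}$$
A one-layer UE can realize any coefficients $a\ge0$, $b>0$ and $\lambda>0$, through its input size, work and device speed.

For each element $a$ of a group $\mathcal A'$, insert a UE with local latency $2H$ and offloaded latency $a+1/\gamma(f)$. Its first request has value $2H$. Its next $h$ requests have the values $H+a+y_f\in(H,H+2V]$. All later ones have value at most $V+\beta\le H$.

Given $1\le j\le|\mathcal A'|h$, put $t=\beta+1-|\mathcal A'|-j$, so that $h<t\le\beta$. Insert one control UE with local latency $2H$ and offloaded latency $H\gamma(t)/\gamma(f)$. Since $\gamma(t)/\gamma(t-1)\ge1+1/\beta$, its first $t$ requests have value at least $H+3V$. Its other requests have value at most $H$.

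Exactly $|\mathcal A'|+t=\beta+1-j$ requests now have value above $H+2V$. By Property 1, $U^*-H$ is the $j$-th largest element of the multiset $\mathcal A'+\mathcal B'$. By replacing the control UE and binary searching on $j$, we can test membership in $\mathcal A'+\mathcal B'$ with $O(\log N)$ updates. All numbers have $O(\log N)=O(\log n)$ bits.

*Counting the tests.* An element $z\in\mathcal C$ needs to be tested only against pairs of groups with
$$\min\mathcal A'+\min\mathcal B'\le z\le\max\mathcal A'+\max\mathcal B'.$$
Arrange the pairs in a grid. Along a diagonal on which both group indices increase, these intervals are disjoint and increasing. So each diagonal has at most one relevant pair, which binary search finds. There are $O(N^2/g)$ tests in all, and we can list and group them in $O((N^2/g)\log N)$ time.

Preprocess once for each $\mathcal B'$. For each $\mathcal A'$ in turn, insert its UEs, run the tests for that pair, and delete the UEs. This makes $O((N^2/g)\log N)$ updates in total. The expected running time is
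$$O\Big(\frac Ng\,n^\kappa+\frac{N^2}g\,g^{1-\epsilon}\log N\Big)=O\big(N^{3/2}+N^2g^{-\epsilon}\log N\big).$$
Since $g=N^{\Omega(1)}$, this contradicts the 3SUM conjecture. ∎
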